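# Split Hamiltonian Monte Carlo beyond the Bernstein–von Mises regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hamiltonian Monte Carlo samplers that are split around, and preconditioned by, the Laplace approximation of a posterior with $d$ parameters and $n$ observations. With Strang splitting and a fixed number of timesteps, the acceptance rate in logistic regression collapses once $d\gg\sqrt n$. We prove that for each $\delta>0$ a single fixed sequence of rotations and kicks works up to $d=n^{1-\delta}$. Its acceptance rate tends to one, and an asymptotically independent sample costs a number of gradient evaluations that depends only on $\delta$. Two kicks suffice for $\delta>1/3$. The results cover smooth concentrating posteriors and logistic regression with random design. On the first class, no gradient-based algorithm has bounded cost when $d=n^{1-o(1)}$.

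## 1 Introduction

This paper determines the range of dimensions in which split Hamiltonian Monte Carlo (HMC) can sample a posterior with a bounded number of gradient evaluations.

Split HMC [2] writes the negative log-density as $U_0+U_1$, with $U_0$ the quadratic Taylor polynomial at the mode. It alternates exact Gaussian dynamics (rotations) with kicks from $U_1$. Casas, Sanz-Serna and Shaw [1] showed that the Hessian at the mode should also serve as the mass matrix. Their kick-rotate-kick (KRK) and rotate-kick-rotate (RKR) samplers then need only one or two timesteps per proposal in logistic regression, and they justify the splitting by the Bernstein–von Mises theorem. They also searched for better multistage integrators and found only minor gains. Later they proved that Strang's splitting is optimally stable [3].

The Laplace approximation is in general accurate only for $d^2\ll n$ [4], whereas the posterior concentrates as soon as $d\ll n$. This leaves two questions. Does bounded cost survive when the posterior is far from its Gaussian approximation? Can another integrator do substantially better than RKR?

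We obtain the following results.

1. In Section 3 we show that, in logistic regression, KRK and RKR with any fixed number of timesteps have vanishing acceptance rate when $d^2/n\to\infty$.
2. In Section 4 we grade integrators by their *amplitude order* and prove that palindromic rotation/kick integrators of every amplitude order $k$ exist. The one with $k=2$ is explicit and costs the same as two RKR steps.
3. Section 5 contains the main result, Theorem 3. With amplitude order $k$, the rejection rate is $O\big((d^{k+1}/n^k)^{1/2}\big)$. Starting from the mode, every $k$-th state is an independent posterior sample up to an error of that size. Hence the cost is bounded whenever $d\le n^{1-\delta}$.
4. In Section 6 we establish the theorem, up to logarithms in the error, for logistic regression with random design. After the mode and Hessian have been computed and the latter factorized, each sample takes $O(nd)$ operations.

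The closest earlier work is that of Katsevich and Katsevich [5], who obtained the thresholds $d^{k+1}\ll n^k$ for approximate sampling by polynomial transport maps. Their maps are built from derivative tensors of order up to $2k+1$, assumed bounded in operator norm. The samplers below use only values and gradients once the Hessian is known, and they leave the posterior exactly invariant. In logistic regression they need no such tensor bounds. Autoregressive Laplace proposals are analysed for $d=O(\sqrt n)$ in [6].

The other cost bounds known to us in this range grow with the size of the problem. Leapfrog HMC needs of order $d^{1/4}$ evaluations [7, 8], and higher classical order reduces the exponent [9]. For logistic regression, [10] obtains polylogarithmic cost under an incoherence condition. The paper [11] obtains $\widetilde O(nd)$ operations for Gibbs sampling and $\widetilde O(n^{1/3})$ gradient evaluations for unadjusted HMC, in the wider range $n\gtrsim d\log d$. For general well-conditioned log-concave targets, $d^{o(1)}$ queries suffice and $\Omega(\log d)$ are necessary [12].

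Appendix A collects estimates for exact HMC. Appendix B proves that the restriction $d\le n^{1-\delta}$ cannot be removed, whatever the algorithm. The results are asymptotic, the constants are not optimized, and no numerical experiments are reported.

## 2 Preliminaries

### 2.1 Preconditioned split HMC

Let $\pi\propto e^{-U}$, where $U$ is smooth with minimizer $\theta^*$ and $J=\nabla^2U(\theta^*)\succ0$. In the variable $x=J^{1/2}(\theta-\theta^*)$ the preconditioned Hamiltonian is, up to a constant,
$$H(z)=\tfrac12|p|^2+\tfrac12|x|^2+W(x),\qquad z=(x,p),\qquad W(x)=O(|x|^3).$$
We denote its flow by $\varphi_t$ and put $\varphi=\varphi_{\pi/2}$. Rotations and kicks are the maps
$$R_t(x,p)=(x\cos t+p\sin t,\;p\cos t-x\sin t),\qquad K_b(x,p)=(x,\;p-b\nabla W(x)).$$
An *integrator* of duration $T$ with $m$ kicks is a composition with real coefficients
$$\Psi=R_{T-t_m}K_{b_m}R_{t_m-t_{m-1}}\cdots K_{b_1}R_{t_1}.\tag{1}$$
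It is *palindromic* if $t_{m+1-j}=T-t_j$ and $b_{m+1-j}=b_j$.

One transition of split HMC draws $p\sim\mathcal N(0,I)$ and accepts the position of $\Psi(z)$ with probability $\min\{1,e^{H(z)-H(\Psi(z))}\}$. Palindromic integrators are reversible and preserve volume, so the transition leaves $\pi$ invariant. It costs $m$ gradient evaluations and one evaluation of $U$. As in [1], we sample with $T=\pi/2$. We do not randomize $T$.

### 2.2 The rotating frame

Put $x_t=x\cos t+p\sin t$ and
$$Z_t(z)=\big(\sin t\,\nabla W(x_t),\,-\cos t\,\nabla W(x_t)\big).$$
This is the Hamiltonian vector field of $z\mapsto W(x_t)$, and its time-$b$ flow is $\chi_{t,b}=R_{-t}K_bR_t$. Therefore
$$R_{-T}\Psi=\chi_{t_m,b_m}\cdots\chi_{t_1,b_1},$$
while $R_{-t}\varphi_t$ is the solution map of $\dot z=Z_t(z)$. If $Z^{(2)}_t$ is the quadratic Taylor term of $Z_t$, then as $z\to0$
$$R_{-T}(\Psi-\varphi_T)(z)=\int Z_t^{(2)}(z)\,d\nu(t)+O(|z|^3),\qquad \nu=\sum_jb_j\delta_{t_j}-\mathbf 1_{[0,T]}\,dt.\tag{2}$$

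### 2.3 Two classes of posteriors

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Fix $\delta\in(0,1)$, $B>0$ and an integer $k\ge1$. Except in Appendix B we assume
$$\ell^2\le d\le n^{1-\delta},\qquad\text{and we put}\quad \ell=\log n,\quad\kappa=\sqrt{d/n}.$$
Constants $c,C>0$ depend only on $\delta$, $B$, $k$ and the integrator, and $n$ is taken larger than such a constant. An event has *overwhelming probability* if it fails with probability at most $Ce^{-c\ell^2}$. Polynomially many such events hold simultaneously with overwhelming probability.

**(R) Regular posteriors.** The function $U$ is convex and
$$\|\nabla^jW(x)\|\le Bn^{1-j/2}\qquad(|x|\le\sqrt n,\ \ 3\le j\le k+2).$$
This is the usual scaling of a log-likelihood with $n$ terms. For this class we set $\eta=\kappa$.

**(L) Logistic regression.** Let $g(s)=\log(1+e^s)$. The pairs $(X_i,y_i)\in\mathbb R^d\times\{0,1\}$, $1\le i\le n$, are i.i.d. with $\mathbb P(y_i=1\mid X_i)=g'(X_i\cdot\theta_0)$. We assume:

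- $\Sigma=\mathbb E X_iX_i^T$ is invertible, and $\mathbb P(|v\cdot\Sigma^{-1/2}X_i|>t)\le2e^{-t^2/B^2}$ for all unit vectors $v$;
- $\theta_0^T\Sigma\theta_0\le B^2$;
- the prior is flat, or centred Gaussian with precision matrix at most $Bd\,\Sigma$.

An intercept is allowed, and the condition number of $\Sigma$ is unrestricted. For this class we set $\eta=\kappa\ell^2$.

## 3 Limitations of Strang splitting

The multistage methods of [1] were optimized on a quadratic perturbation $W$, for which $Z_t$ contains the frequencies $0,\pm2$. But if $U_0$ is the Taylor polynomial at the mode, $W$ has no quadratic part. Its leading term is cubic and produces the frequencies $\pm1,\pm3$ in (2). An error at frequency one already limits the admissible dimension.

**Theorem 1.** *In case (L), assume also that $\theta_0^T\Sigma\theta_0\ge B^{-2}$ and $\mathbb P(X_i^T\Sigma^{-1}X_i<d/2)\to0$. Let $\Psi$ be a fixed palindromic integrator with $T=\pi/2$ and $\int e^{\mathrm it}d\nu\neq0$. If $d^2/n\to\infty$, the acceptance rate at stationarity tends to zero in probability.*

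The proof is in Section 6.4. Gaussian covariates, with or without intercept, satisfy the additional condition on $X_i$.

For $L$ timesteps of length $h=\pi/(2L)$, summing a geometric series gives
$$\int e^{\mathrm it}d\nu^{[RKR]}=(1+\mathrm i)\Big(\frac{h/2}{\sin(h/2)}-1\Big),\qquad \int e^{\mathrm it}d\nu^{[KRK]}=(1+\mathrm i)\Big(\frac{h/2}{\tan(h/2)}-1\Big).$$
Neither vanishes, so the theorem applies to both samplers for every fixed $L$.

## 4 Amplitude order

An integrator has *amplitude order $k$* if, in every dimension and for every smooth $W=O(|x|^3)$,
$$\Psi(z)-\varphi_T(z)=O(|z|^{k+1})\qquad(z\to0).$$
The duration stays fixed in this definition. Every integrator has amplitude order one.

### 4.1 Two kicks

By (2), amplitude order two holds if $\int e^{\mathrm it}d\nu=\int e^{3\mathrm it}d\nu=0$. For two kicks of weight $b$ at the times $T/2\pm\tau$, these conditions read
$$b\cos\tau=\sin(T/2),\qquad 3b\cos3\tau=\sin(3T/2).$$
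They are solved by $\sin\tau=\sin(T/2)/\sqrt3$ and $b=\sin(T/2)/\cos\tau$. For $T=\pi/2$ we obtain
$$\Psi=R_{\pi/4-\tau}K_bR_{2\tau}K_bR_{\pi/4-\tau},\qquad\tau=\arcsin\frac1{\sqrt6}\approx0.4205,\quad b=\sqrt{\frac35}\approx0.7746.\tag{3}$$
Two RKR steps have the same form, with $\tau\approx0.3927$ and $b\approx0.7854$. By Theorems 1 and 3, this small change raises the admissible dimension from $n^{1/2}$ to $n^{2/3}$, up to logarithms.

### 4.2 Arbitrary order

**Theorem 2.** *For every $T$ and $k\ge1$ there is a palindromic integrator of duration $T$ and amplitude order $k$ with at most $6\cdot8^k$ kicks. Its coefficients depend only on $T$ and $k$.*

*Proof.* We first reduce the order conditions to one equation in an algebra that does not depend on $d$ or $W$.

Maps fixing the origin act by pullback on polynomials in $z$ without constant term, taken modulo terms of degree greater than $k$. This action determines the Taylor polynomial of degree $k$ of the map. The pullback by $\chi_{t,b}$ is $\exp(bD_t)$, where $D_t$ is differentiation along $Z_t$.

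The part of $W$ of degree $j\ge3$ contributes to $D_t$ an operator that raises degrees by $j-2$ and is a trigonometric polynomial in $t$ of degree at most $j$. Operators that raise degrees by $k$ or more vanish. Put $e_0=1$, and $e_a=\cos at$, $e_{-a}=\sin at$ for $a>0$. Then
$$D_t=\sum_{|a|\le k+1}e_a(t)D^a,$$
where $D^a$ raises degrees by at least $w_a=\max\{1,|a|-2\}$.

Let $\mathcal A$ be the free real associative algebra on letters $Y_a$ of weight $w_a$, $|a|\le k+1$, modulo the words of total weight at least $k$. For every $d$ and $W$, the assignment $Y_a\mapsto D^a$ extends to a homomorphism on $\mathcal A$. There are at most seven letters of weight one and two of each larger weight, so $\sum_a8^{-w_a}\le51/56$. Hence
$$\dim\mathcal A\le8^{k-1}\sum_{j\ge0}(51/56)^j\le12\cdot8^{k-1}.$$

Put $Y(t)=\sum_ae_a(t)Y_a$, and let $\Gamma$ solve $\Gamma'=\Gamma Y(t)$, $\Gamma(0)=1$. The homomorphism sends $\Gamma(t)$ to the pullback by $R_{-t}\varphi_t$. Thus the equation
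$$\Gamma(T/2)=e^{b_1Y(t_1)}\cdots e^{b_mY(t_m)}\tag{4}$$
implies that the integrator $\chi$ with these coefficients and duration $T/2$ has amplitude order $k$.

We now solve (4). Let $\mathfrak g\subset\mathcal A$ be the nilpotent Lie algebra generated by the letters, and let $r=\dim\mathfrak g$. The group $\exp\mathfrak g$ contains $\Gamma(t)$. The functions $e_a$ are linearly independent, so the elements $Y(t)$ also generate $\mathfrak g$.

Suppose that $(b_1,\dots,b_j)\mapsto e^{b_1Y(t_1)}\cdots e^{b_jY(t_j)}$ has rank $j<r$ at some point. Its local image is a $j$-dimensional submanifold. The left-invariant fields $Y(t)$ cannot all be tangent to it everywhere, since their brackets would then be tangent too. Appending a suitable factor therefore gives rank $j+1$ at some point.

By induction there is a product $E(b)$ of $r$ factors that has rank $r$ at some $b^0$. The products $E(b)E(b^0)^{-1}$, which have $2r$ factors, then cover a neighbourhood of the identity. For small $\lambda>0$, the automorphism $Y_a\mapsto\lambda Y_a$ moves $\Gamma(T/2)$ into this neighbourhood. Its inverse only rescales the coefficients $b_j$. So (4) has a solution with $m=2r$.

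Finally let $S(x,p)=(x,-p)$. The map $S\chi^{-1}S$ consists of the factors of $\chi$ in reverse order, and it agrees through degree $k$ with $S\varphi_{-T/2}S=\varphi_{T/2}$. Hence $\Psi=S\chi^{-1}S\chi$ is palindromic and has amplitude order $k$. It has $4r\le6\cdot8^k$ kicks. ∎

Some coefficients may be negative, which does not affect the validity of the sampler.

Fitting integrators to trigonometric polynomials goes back to Gautschi [13]. The rule behind (3) is a trigonometric Gauss quadrature [14], and as $T\to0$ the two-kick scheme approaches McLachlan's method of generalized order $(4,2)$ [15]. Word expansions of splitting methods at fixed stepsize are developed in [16], and the rank argument is Krener's [17]. In accelerator physics, Taylor maps are factorized into kicks whose potentials are designed for the map at hand [18]. Here every kick must use the given $W$.

## 5 Sampling at bounded cost

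### 5.1 The main result

**Theorem 3.** *Let $\Psi$ be a palindromic integrator of duration $\pi/2$ and amplitude order $k$, and put*
$$\varepsilon=\eta^k\sqrt d.$$
*The split HMC chain $(x_j)$ has the following properties in case (R), and with overwhelming probability over the data in case (L).*

1. *At stationarity the rejection rate is at most $C\varepsilon$. Moreover $|\mathrm{Cov}(f_0(x_0),f_1(x_1))|\le C(\eta+\varepsilon)$ for all measurable $f_0,f_1$ bounded by one.*
2. *Start at the mode and accept the first $k$ proposals without testing them. Then, for every $N\ge1$,*
$$\mathrm{TV}\big(\mathrm{Law}(x_k,x_{2k},\dots,x_{Nk}),\,\pi^{\otimes N}\big)\le CN\varepsilon.$$
*If all proposals are tested, the bound is $C(N+\sqrt d)\varepsilon$.*

Up to logarithms, $\varepsilon^2\le n^{1-(k+1)\delta}$. Thus $k=\lfloor1/\delta\rfloor$ gives $\varepsilon\to0$, and by Theorem 2 an asymptotically independent sample costs at most $6k\,8^k$ gradient evaluations, whatever the values of $n$ and $d$. A larger fixed $k$ makes the error smaller than any prescribed negative power of $n$. For $\delta>1/3$, the integrator (3) needs four gradient evaluations per independent sample.

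### 5.2 Localization

We compare the sampler with exact HMC for a truncated perturbation $\widetilde W$. A tilde marks objects in which $\widetilde W$ replaces $W$. Let $Q$ be the exact HMC kernel based on $\widetilde\varphi$, and let $\widetilde\Pi=\widetilde\pi\otimes\mathcal N(0,I)$.

The positions *visited* by an integrator are the initial one, the final one and those at which it kicks. A flow visits its whole trajectory. We fix a smooth cutoff $\zeta$, equal to one on $[-2,2]$ and to zero outside $[-3,3]$.

**Proposition 1.** *Let $\Psi$ be as in Theorem 3, and fix an integer $j_0$, on which constants may now depend. In case (R), and with overwhelming probability in case (L), there are a smooth function $\widetilde W$, a convex set $\mathcal K$ containing the unit ball, and a set $\mathcal G\subset\{|z|\le4\sqrt d\}$ with the following properties.*

*(a) $\widetilde W=W$ on $2\mathcal K$, and for all $x,x'$*
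$$\|\nabla^2\widetilde W(x)\|\le C\eta,\qquad\|\nabla^2\widetilde W(x)-\nabla^2\widetilde W(x')\|_F\le C\eta|x-x'|.\tag{5}$$

*(b) From any $z\in\mathcal G$, both $\widetilde\Psi$ and $\widetilde\varphi$ visit only positions in $\mathcal K$, and*
$$|\widetilde\Psi(z)-\widetilde\varphi(z)|\le C\eta^k\sqrt d,\qquad\|D\widetilde\Psi(z)-D\widetilde\varphi(z)\|\le C\eta^k.$$

*(c) For the chain $Q$ started at $x_0=0$, the pairs $z_j=(x_j,p_j)$ of position and fresh momentum, $j\le j_0$, lie in $\mathcal G$ with overwhelming probability.*

*Proof in case (R).* Take $\widetilde W(x)=W(x)\,\zeta(|x|/(8\sqrt d))$. Let $\mathcal K$ and $\mathcal G$ be the balls of radii $8\sqrt d$ and $4\sqrt d$. For $j\le3$ and $|x|\le\sqrt n$ we have $\|\nabla^jW(x)\|\le Bn^{-1/2}|x|^{3-j}$. Hence $\|\nabla^2\widetilde W\|\le C\kappa$ and $\|\nabla^3\widetilde W\|\le Cn^{-1/2}$. Since $\|\cdot\|_F\le\sqrt d\,\|\cdot\|$, (a) follows.

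Positions visited from $z$ have norm at most $(1+C\kappa)|z|$, so for $z\in\mathcal G$ they lie in $\mathcal K$. The rescaling $z=\sqrt n\,\bar z$ replaces $W$ by $n^{-1}W(\sqrt n\,\cdot)$, whose derivatives of orders $2,\dots,k+2$ are bounded by $B$ on the unit ball. By the chain rule and Gronwall's inequality, the rescaled integrator and flow have derivatives of orders $1,\dots,k+1$ bounded by $C$ on $|\bar z|\le4\kappa$. Their Taylor polynomials of degree $k$ agree. So the maps differ by at most $C\kappa^{k+1}$ and their Jacobians by at most $C\kappa^k$. Undoing the scaling gives (b).

With overwhelming probability $|p_j|\le2\sqrt d$ for all $j\le j_0$. Lemma A.2(i) then gives $|x_j|\le3\sqrt d$ by induction, and (c) follows. ∎

Case (L) is proved in Section 6.

### 5.3 Proof of Theorem 3

Put $\beta=n^{-2k-4}$, and note that $\varepsilon^2\ge dn^{-k}$. Since $\eta\le n^{-\delta/3}$, Lemma A.2(ii) provides a fixed $j_0\ge k$ with $\mathrm{TV}(Q^{j_0}(0,\cdot),\widetilde\pi)\le\beta/2$. Let $\mu$ be $\widetilde\pi$ or one of the laws $Q^j(0,\cdot)$, $j\le j_0$. By (c),
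$$\big(\mu\otimes\mathcal N(0,I)\big)(\mathcal G^c)\le\beta.\tag{6}$$

*The two targets are close.* By (6) and (b), $\widetilde\pi(\mathcal K)\ge1-\beta$. The two densities are proportional on $2\mathcal K$, so $\pi(\mathcal K)\ge(1-\beta)\pi(2\mathcal K)$. As $U$ is convex, the Prékopa–Leindler inequality shows that $t\mapsto\pi(t\mathcal K)$ is log-concave. Therefore
$$\pi(2\mathcal K)\ge(1-\beta)^{n^2}\pi(n^2\mathcal K).$$
On the unit ball, $|x|^2/2+W(x)$ lies between $|x|^2/4$ and $1$. By convexity it is at least $|x|/4$ outside that ball. Hence
$$1-\pi(n^2\mathcal K)\le e\,d\int_{n^2}^\infty r^{d-1}e^{-r/4}\,dr\le e^{-n}.$$
Both laws thus give $2\mathcal K$ mass at least $1-Cn^2\beta$, and
$$\mathrm{TV}(\pi,\widetilde\pi)\le Cn^2\beta\le C\varepsilon.\tag{7}$$

*One transition.* Put $\omega=|\widetilde\Psi-\widetilde\varphi|^2+\|D\widetilde\Psi-D\widetilde\varphi\|_F^2$. We have $\omega\le C\varepsilon^2$ on $\mathcal G$, and $\omega\le C(|z|^2+d)$ everywhere. Under each law in (6), Lemma A.2(i) gives $\mathbb E|z|^4\le Cd^2$. By the Cauchy–Schwarz inequality,
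$$\mathbb E\,\omega\le C\varepsilon^2+Cd\beta^{1/2}\le C\varepsilon^2.$$
On $\mathcal G$ the proposal and the energy error are the same for $W$ and $\widetilde W$. Let $P$ be the split HMC kernel for $W$, and let $\widehat P$ be the same kernel without the test. Lemma A.2(iv) and (6) give
$$\int\mathrm{TV}\big(\widehat P(x,\cdot),Q(x,\cdot)\big)\,d\mu(x)\le C\varepsilon.\tag{8}$$

For $\mu=\widetilde\pi$, Lemma A.2(v) and (6) bound the rejection probability by $C\varepsilon$. So in this case (8) also holds for $P$.

For the other laws $\mu$, note that on $\mathcal G$ the energy error equals $\widetilde H(\widetilde\Psi z)-\widetilde H(\widetilde\varphi z)$. By (b) its modulus is at most $C\sqrt d\,\varepsilon$. So for these laws (8) holds for $P$ with right-hand side $C\sqrt d\,\varepsilon$.

*Conclusion.* By (7), the rejection rate under $\pi$ is at most $C\varepsilon$. The stationary laws of $(x_0,x_1)$ for $P$ and $Q$ are within $C\varepsilon$ of each other, and Lemma A.2(iii) completes part 1.

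For part 2 we couple the sampler with the exact chain one transition at a time. The probability that they separate is at most the sum of the integrals (8), taken under the laws of the exact chain. By Lemma A.2(ii), $\mathrm{TV}(Q^k(0,\cdot),\widetilde\pi)\le C\varepsilon$. Hence the law of $x_k$ is within $C\varepsilon$ of $\widetilde\pi$, or within $C\sqrt d\,\varepsilon$ if all proposals are tested.

Started from $\widetilde\pi$, the next $(N-1)k$ transitions of $P$ and $Q$ can be coupled with failure probability at most $CN\varepsilon$. Lemma A.2(ii) also gives $\int\mathrm{TV}(Q^k(x,\cdot),\widetilde\pi)\,d\widetilde\pi\le C\varepsilon$. So the stationary exact chain, observed $N$ times at intervals of $k$ steps, is within $CN\varepsilon$ of $\widetilde\pi^{\otimes N}$. A last use of (7) finishes the proof. ∎

## 6 Logistic regression

A single observation typically contributes a term of size $\kappa^j$ to $\nabla^jW$. This exceeds the bound in (R) once $d^{j/2}\gg n$, so estimates on Euclidean balls do not suffice. We show instead that trajectories move every linear predictor only slightly. The tool is the leave-one-out method, used in [19] for regression estimators and in [20] for gradient descent.

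### 6.1 The mode and the Hessian

The sampler is invariant under linear changes of parameter, so we work with $u=\sqrt n\,\Sigma^{1/2}\theta$. Let $A$ be the matrix with rows $a_i=n^{-1/2}\Sigma^{-1/2}X_i$. Then
$$U(u)=\sum_i\big(g(a_i\cdot u)-y_i\,a_i\cdot u\big)+\tfrac12u^T\Lambda u,\qquad0\preceq\Lambda\preceq B\kappa^2I.$$
The true parameter satisfies $|u_0|\le B\sqrt n$. The mode is $u^*$, and now $J=\nabla^2U(u^*)$.

Deleting the $i$-th observation gives a potential $U^{(i)}$, with minimizer $u^{(i)}$ and Hessian $J^{(i)}$ at that point. Put $s=Au^*$ and $s^{(i)}=Au^{(i)}$.

**Lemma 1.** *With overwhelming probability, for all $i$ and all $w\in\mathbb C^d$,*
$$\|A\|\le C,\qquad|a_i|\le C\kappa,\qquad|u^*-u_0|\le C\sqrt d,\qquad cI\preceq J,\,J^{(i)}\preceq CI,$$
$$|s-s^{(i)}|\le C,\qquad\|J-J^{(i)}\|_F\le C,\qquad|(J-J^{(i)})w|\le C|Aw|_\infty.$$

*Proof.* The first two bounds are standard sub-Gaussian estimates [21]. The score $\sum_ia_i(g'(a_i\cdot u_0)-y_i)$ is a sum of independent centred vectors and has bounded sub-Gaussian norm. Consequently $|\nabla U(u_0)|$ and all $|\nabla U^{(i)}(u_0)|$ are at most $C\sqrt d$ with overwhelming probability.

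By the Paley–Zygmund and Chebyshev inequalities there are constants $c_0,C_0>0$ such that the set
$$\{a:\ |a\cdot v|\ge1/(2\sqrt n),\ |a\cdot u|\le C_0\}$$
has probability at least $c_0$ whenever $|v|=1$ and $|u-u_0|\le\sqrt n$. These sets form a class of VC dimension $O(d)=o(n)$. By the uniform law of large numbers for VC classes [21], with probability at least $1-e^{-cn}$ each of them contains at least $c_0n/2$ of the $a_i$.

Thus $U$ and all $U^{(i)}$ have Hessian at least $cI$ on the ball $|u-u_0|\le\sqrt n$, and their minimizers lie within $C\sqrt d$ of $u_0$. The upper bounds on the Hessians follow from $\|A\|\le C$. Moreover
$$|u^*-u^{(i)}|\le C|\nabla U(u^{(i)})|\le C|a_i|,$$
which bounds $|s-s^{(i)}|$.

Finally, $J-J^{(i)}=A^T\mathrm{diag}(\xi)A$, where $\xi_i=g''(s_i)$ and $\xi_j=g''(s_j)-g''(s_j^{(i)})$ for $j\ne i$. Since $|\xi|\le C$, the last bound of the lemma follows. The Frobenius bound follows from the inequality, valid for every real $\xi$,
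$$\|A^T\mathrm{diag}(\xi)A\|_F^2=\sum_{j,l}\xi_j\xi_l(a_j\cdot a_l)^2\le\sum_j\xi_j^2|Aa_j|^2\le C\kappa^2|\xi|^2.\tag{9}$$
∎

### 6.2 Two truncations

Put $q=J^{-1/2}x$ and $v=J^{-1/2}p$. Then
$$W=\sum_i\rho(s_i,a_i\cdot q),\qquad\rho(s,w)=g(s+w)-g(s)-g'(s)w-\tfrac12g''(s)w^2.$$
Define
$$\widetilde W=\sum_i\rho(s_i,a_i\cdot q)\,\zeta(a_i\cdot q/\eta),\qquad\mathcal K=\{x:|Aq|_\infty\le\eta\}.$$
The second and third $w$-derivatives of $\rho(s,w)\zeta(w/\eta)$ are bounded by $C\eta$ and $C$ respectively. Together with Lemma 1 and (9), this proves Proposition 1(a). The set $\mathcal K$ contains the unit ball because $C\kappa\le\eta$.

We use two nonlinearities:
$$r_1(s,w)=\partial_w\big(\rho(s,w)\zeta(w/\eta)\big)\quad(w\in\mathbb R),\qquad r_2(s,w)=(\partial_w\rho)\Big(s,\frac w{\max\{1,|w|\}}\Big)\quad(w\in\mathbb C).$$
The function $g'$ is holomorphic and bounded on the strip $|\mathrm{Im}\,w|\le2$. Hence $r_1$ and $r_2$ are bounded by $C$, are $C$-Lipschitz in $(s,w)$, and vanish at $w=0$.

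For $r\in\{r_1,r_2\}$ put
$$F(q)=J^{-1}\sum_ja_j\,r(s_j,a_j\cdot q),\qquad F^{(i)}(q)=(J^{(i)})^{-1}\sum_{j\ne i}a_j\,r(s^{(i)}_j,a_j\cdot q).$$
The associated flow solves $\ddot q=-q-F(q)$, and the associated kick is $v\mapsto v-bF(q)$. The choice $r_1$ gives the dynamics of $\widetilde W$. The choice $r_2$ gives the holomorphic extension of the dynamics of $W$ as long as $|Aq|_\infty<1$.

We have the identity
$$J^{(i)}\big(F(q)-F^{(i)}(q')\big)=(J^{(i)}-J)F(q)+a_i\,r(s_i,a_i\cdot q)+\sum_{j\ne i}a_j\big(r(s_j,a_j\cdot q)-r(s_j^{(i)},a_j\cdot q')\big).$$
By Lemma 1 it implies
$$|F(q)-F^{(i)}(q')|\le C\big(|AF(q)|_\infty+1+|q-q'|\big).\tag{10}$$

### 6.3 Leaving one observation out

A *run* starts at $q=0$ and makes $j\le j_0$ exact HMC transitions with nonlinearity $r_1$. It then draws the next momentum, multiplies the state $(q,v)$ by a scalar $\lambda$, and performs a last leg with either the flow or the integrator. We consider two kinds of last leg:

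- $\lambda=1$, with nonlinearity $r_1$;
- $\lambda\in\mathbb C$, $|\lambda|\le1/\eta$, with nonlinearity $r_2$.

All runs use the same standard Gaussian momenta $p_0,p_1,\dots$, which are independent of the data. Set $\sigma=1$ before the multiplication and $\sigma=\max\{1,|\lambda|\}$ after it.

**Lemma 2.** *With overwhelming probability over data and momenta, every position visited in every run satisfies $|Aq|_\infty\le C\sigma\kappa\ell$.*

*Proof.* Repeat each run with $F^{(i)}$ in place of $F$ and with fresh velocities $(J^{(i)})^{-1/2}p_l$. Call the resulting positions $q^{(i)}$. Both $q^{(i)}$ and $F^{(i)}(q^{(i)})$ are independent of $a_i$. (We set them to zero if $u^{(i)}$ or $(J^{(i)})^{-1}$ does not exist.)

A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm. So Lemma 1 gives $\|J^{-1/2}-(J^{(i)})^{-1/2}\|_F\le C$. By Gaussian concentration, with overwhelming probability
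$$|p_l|\le2\sqrt d,\qquad\big|(J^{-1/2}-(J^{(i)})^{-1/2})p_l\big|\le C\ell\qquad(l\le j_0,\ i\le n).\tag{11}$$

On these events $F^{(i)}$ is $C$-Lipschitz and vanishes at zero. Therefore $q^{(i)}$ and $F^{(i)}(q^{(i)})$ have norm at most $C\sigma\sqrt d$. On each leg they are $C\sqrt n$-Lipschitz functions of $\lambda$ and, for the flow, of time.

If $w\in\mathbb C^d$ is independent of $a_i$, then $|a_i\cdot w|\le\ell|w|/\sqrt n$ with overwhelming probability. Apply this to $q^{(i)}$ and $F^{(i)}(q^{(i)})$ on a grid of mesh $1/n$ in time and $\lambda$. The grid has polynomially many points, and the Lipschitz bounds fill the gaps. We obtain, simultaneously for all $i$, all runs and all visited positions,
$$|a_i\cdot q^{(i)}|+|a_i\cdot F^{(i)}(q^{(i)})|\le C\sigma\kappa\ell.\tag{12}$$

Now fix a run, and let $M<\infty$ be the supremum of $\sigma^{-1}|AF(q)|_\infty$ along it. The numbers of legs and kicks are bounded. Hence (10), (11) and Gronwall's inequality give, throughout the run,
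$$|q-q^{(i)}|+|F(q)-F^{(i)}(q^{(i)})|\le C\sigma(M+\ell).$$
Combining this with (12) and $|a_i|\le C\kappa$ yields
$$|Aq|_\infty+|AF(q)|_\infty\le C\sigma\kappa(M+\ell).$$
In particular $M\le C\kappa(M+\ell)$. Since $\kappa\to0$, this forces $M\le C\kappa\ell$, and the lemma follows. ∎

*Proof of Proposition 1 in case (L).* Part (a) was proved in Section 6.2. Let $\mathcal G$ consist of the $z$ with $|z|\le4\sqrt d$ such that, for both the flow and the integrator:

- the $r_1$-leg from $z$ visits only positions with $|Aq|_\infty\le\eta$;
- the $r_2$-leg from $\lambda z$ visits only positions with $|Aq|_\infty\le1/2$, for all $|\lambda|\le1/\eta$.

For large $n$ we have $C\kappa\ell\le\eta$ and $C\kappa\ell/\eta\le1/2$. The bound $|z_j|\le4\sqrt d$ follows as in case (R). So by Lemma 2 the points $z_0,\dots,z_{j_0}$ lie in $\mathcal G$ with overwhelming probability over data and momenta. Markov's inequality, applied to the failure probability conditional on the data, gives (c).

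It remains to prove the estimates in (b). Let $z\in\mathcal G$, and let $\Delta$ be the difference between the integrator and the flow for $r_2$, written in the variables $(x,p)$. The map $\Delta$ is $C$-Lipschitz on $\mathbb C^{2d}$ and holomorphic near the disc $\{\lambda z:|\lambda|\le1/\eta\}$. At real points near $z$ it equals $\widetilde\Psi-\widetilde\varphi$.

On the disc, $|\Delta(\lambda z)|\le C\sqrt d/\eta$ and $\|D\Delta(\lambda z)\|\le C$. By the definition of amplitude order, these two functions of $\lambda$ vanish at zero to orders at least $k+1$ and $k$. Schwarz's lemma at $\lambda=1$ gives (b). ∎

This completes the proof of Theorem 3.

### 6.4 Proof of Theorem 1

Apply the preceding construction with $k=1$. For $z\in\mathcal G$, Cauchy's estimates bound the coefficient of $\lambda^j$ in $\Delta(\lambda z)$ by $C\eta^{j-1}\sqrt d$. With (2) this gives
$$R_{-\pi/2}(\widetilde\Psi-\widetilde\varphi)(z)=\int Z_t^{(2)}(z)\,d\nu(t)+O(\eta^2\sqrt d).\tag{13}$$

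Put $w=J^{1/2}u^*/|J^{1/2}u^*|$, and let $W_3$ be the cubic part of $W$. Since $s\,g'''(s)<0$ for every real $s\ne0$,
$$w\cdot\nabla W_3(x)=-x^TMx,\qquad M=\frac1{2|J^{1/2}u^*|}\sum_i|s_ig'''(s_i)|\,J^{-1/2}a_ia_i^TJ^{-1/2}.$$
The assumptions on $\theta_0$ give $c\sqrt n\le|J^{1/2}u^*|\le C\sqrt n$. Hence $\|M\|\le C/\sqrt n$.

We next bound the trace from below, with probability tending to one. By the Paley–Zygmund and Chebyshev inequalities, a positive fraction of the indices satisfy $c\le|a_i\cdot u_0|\le C$. Since $|A(u^*-u_0)|=o(\sqrt n)$, the same holds for $s_i$, with other constants. All but $o(n)$ indices satisfy $|a_i|^2\ge\kappa^2/2$. Thus $\operatorname{tr}M\ge cd/\sqrt n$.

By Lemma A.2(i) and stationarity, $x\sim\widetilde\pi$ can be coupled with a standard Gaussian vector at $L^2$ distance at most $C\eta\sqrt d$. Under $\widetilde\Pi$ we therefore have
$$\mathbb E\,x_t^TMx_t=\operatorname{tr}M+O(\eta d/\sqrt n).$$

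Let $z\sim\widetilde\Pi$, and evaluate the statistic $(w\cdot x,\,w\cdot p)$ at $R_{-\pi/2}\widetilde\Psi(z)$ and at $R_{-\pi/2}\widetilde\varphi(z)$. By (13) and (6), the distance between the two means is
$$\Big|\int e^{\mathrm it}d\nu\Big|\operatorname{tr}M+O\big(\eta d/\sqrt n+\eta^2\sqrt d+d\beta^{1/2}\big)\ge cd/\sqrt n\to\infty.$$
Both variances are bounded, by the Poincaré inequality for the strongly log-concave law $\widetilde\Pi$. So $\mathrm{TV}(\widetilde\Psi_\#\widetilde\Pi,\widetilde\varphi_\#\widetilde\Pi)\to1$.

By Lemma A.2(v), the acceptance rate for $\widetilde W$ tends to zero. By (6) and the first inequality in (7), so does the acceptance rate for $W$. ∎

## Appendix A Comparison with exact HMC

The first lemma is a variant of the change-of-variables estimate of Bou-Rabee and Eberle [22].

**Lemma A.1.** *Let $\mu\propto e^{-V}$ with $\frac12I\preceq\nabla^2V\preceq2I$. Let $f_1,f_2$ be $C^1$ maps whose Jacobians stay within $1/5$, in operator norm, of one fixed orthogonal matrix. Suppose that $\|Df_2(z)-Df_2(z')\|_F\le|z-z'|$. Then*
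$$\mathrm{TV}(f_{1\#}\mu,f_{2\#}\mu)^2\le C\,\mathbb E_\mu\big(|f_1-f_2|^2+\|Df_1-Df_2\|_F^2\big).$$

*Proof.* Both maps are diffeomorphisms. Write $f_2^{-1}f_1(z)=z+e(z)$. Then $|e|\le2|f_1-f_2|$ and
$$De=Df_2(z+e)^{-1}\big(Df_1(z)-Df_2(z+e)\big).$$
So $\|De\|\le1/2$ and $\|De\|_F\le2(\|Df_1-Df_2\|_F+|e|)$.

The relative entropy of $(\mathrm{id}+e)_\#\mu$ with respect to $\mu$ is
$$\mathbb E_\mu\big[V(z+e)-V(z)-\log\det(I+De)\big]\le\mathbb E_\mu\big[|e|^2+\operatorname{tr}De-\log\det(I+De)\big],$$
where we used $\mathbb E_\mu\nabla V\cdot e=\mathbb E_\mu\operatorname{tr}De$. The logarithmic series gives $|\operatorname{tr}De-\log\det(I+De)|\le\|De\|_F^2$. Pinsker's inequality concludes the proof. ∎

**Lemma A.2.** *Assume (5) and $\nabla\widetilde W(0)=0$, with $\eta$ small, and let $\omega$ be as in Section 5.3. A subscript $x$ denotes the position component.*

*(i) $|\widetilde\varphi_x(z)-p|\le C\eta|z|$.*

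*(ii) $\mathrm{TV}(Q^j(x,\cdot),\widetilde\pi)\le(C\eta)^j(|x|+\sqrt d)$ for $j\ge1$.*

*(iii) On the mean-zero functions in $L^2(\widetilde\pi)$, the operator $Q$ has norm at most $C\eta$.*

*(iv) For fixed $x$ and $p\sim\mathcal N(0,I)$, the law of $\widetilde\Psi_x(x,p)$ is within $C(\mathbb E_p\,\omega)^{1/2}$ of $Q(x,\cdot)$ in total variation.*

*(v) The stationary rejection rate for $\widetilde W$ equals $\mathrm{TV}(\widetilde\Psi_\#\widetilde\Pi,\widetilde\varphi_\#\widetilde\Pi)$, and it is at most $C(\mathbb E_{\widetilde\Pi}\,\omega)^{1/2}$.*

*Proof.* By (5), the chain rule and Gronwall's inequality for the variational equation,
$$\|D\widetilde\Psi-R_{\pi/2}\|+\|D\widetilde\varphi-R_{\pi/2}\|\le C\eta,\qquad\|D\widetilde\varphi(z)-D\widetilde\varphi(z')\|_F\le C\eta|z-z'|.$$
The position component of $R_{\pi/2}z$ is $p$, and $\widetilde\varphi(0)=0$. This gives (i). It also shows that two exact chains driven by the same momenta approach each other by a factor $C\eta$ per transition.

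Lemma A.1, applied to $\widetilde\varphi_x(x,\cdot)$ and $\widetilde\varphi_x(x',\cdot)$, gives $\mathrm{TV}(Q(x,\cdot),Q(x',\cdot))\le C\eta|x-x'|$. Take $x'\sim\widetilde\pi$, so that $\mathbb E|x'|\le C\sqrt d$. Using the contraction $j-1$ times and then this bound proves (ii).

For Lipschitz $f$, the contraction gives $\mathrm{Var}_{\widetilde\pi}(Q^jf)=O((C\eta)^{2j})$ as $j\to\infty$. Since $Q$ is self-adjoint and Lipschitz functions are dense, the spectral theorem gives (iii); compare [23].

Part (iv) is Lemma A.1 applied to $\widetilde\Psi_x(x,\cdot)$ and $\widetilde\varphi_x(x,\cdot)$.

For (v), the rejection rate is $\int(e^{-\widetilde H}-e^{-\widetilde H\circ\widetilde\Psi})_+\big/\int e^{-\widetilde H}$. Since $\widetilde\Psi$ is a volume-preserving bijection, this equals $\mathrm{TV}(\widetilde\Psi_\#\widetilde\Pi,\widetilde\Pi)$. Now use $\widetilde\Pi=\widetilde\varphi_\#\widetilde\Pi$ and Lemma A.1. ∎

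## Appendix B A lower bound for all gradient-based samplers

**Theorem 4.** *Fix $m\ge0$ and $B>0$. Let $d\le n$ and $\sqrt d\,(d/n)^{2m+1}\to\infty$. Consider any randomized algorithm that is given $\theta^*$ and $J$ and evaluates $(U,\nabla U)$ at no more than $m$ adaptively chosen points. There are potentials satisfying (R), for every $k$, for which the total variation distance between the output law and $\pi$ tends to one.*

The proof uses the principle that few matrix-vector products reveal only low-degree polynomials of a matrix. That principle underlies the Gaussian lower bounds of [24]. Here the Hessian at the mode is known, so the matrix is hidden in the quartic term.

*Proof.* For symmetric $G$ with $\|G\|\le3$ put
$$U_G(x)=\tfrac12|x|^2+\frac\gamma n|x|^2\big(9|x|^2+x^TGx\big).$$
The Hessian of $9|x|^4$ is at least $36|x|^2I$, and that of $|x|^2x^TGx$ has norm at most $36|x|^2$. So $\nabla^2U_G\succeq I$, $\theta^*=0$ and $J=I$. For small $\gamma=\gamma(B)>0$, condition (R) holds for every $k$.

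Draw $G$ from the Gaussian orthogonal ensemble (GOE) with off-diagonal variance $1/d$. Then $\|G\|\le3$ with probability tending to one. Define Chebyshev polynomials $S_j$ by the formal series
$$\sum_{j\ge0}t^jS_j(G)=\big((1+t^2)I-tG\big)^{-1}.$$
They satisfy $GS_j=S_{j+1}+S_{j-1}$, with $S_{-1}=0$.

For $j\ge1$, $S_j$ has mean zero under the semicircle law. The standard trace estimates [25, Section 2.1] therefore give $\operatorname{tr}S_j(G)=O_P(1)$. By orthogonal invariance, $v^TS_j(G)v'=O_P(d^{-1/2})$ for bounded vectors $v,v'$ independent of $G$.

Put
$$c_j(x)=x^TS_j(G)x,\qquad\Theta(x)=\sqrt d\;\frac{|c_{2m+1}(x)|+|c_{2m+2}(x)|}{|x|^2},\qquad\Theta(0)=0.$$
We show that $\Theta$ diverges under the target and stays bounded under the algorithm.

*The target.* We have $\nabla U_G=\alpha_0x+\alpha_1Gx$ with scalar functions $\alpha_0=1+O(|x|^2/n)$ and $\alpha_1=2\gamma|x|^2/n$. Strong convexity gives $\mathbb E_\pi|x|^4\le Cd^2$. For a symmetric matrix $S$, integration by parts gives
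$$\mathbb E_\pi\big(Sx\cdot\nabla U_G-\operatorname{tr}S\big)^2=\operatorname{tr}S^2+\mathbb E_\pi(Sx)^T\nabla^2U_G\,Sx\le Cd\|S\|^2.$$
Taking $S=S_j(G)$, we find that for $x\sim\pi$
$$\alpha_0c_j+\alpha_1(c_{j+1}+c_{j-1})=d\,\mathbf 1_{\{j=0\}}+O_P(\sqrt d).$$

Here $\alpha_0,\alpha_1=O_P(1)$ and $|c_1|\le3c_0$. The equation with $j=0$ thus gives $d/c_0=O_P(1)$, and so $1/\alpha_1=O_P(n/d)$. Solving for $c_{j-1}$ successively for $j=2m+1,\dots,1$ gives
$$c_0\le O_P\big((n/d)^{2m+1}\big)\big(\sqrt d+|c_{2m+1}|+|c_{2m+2}|\big).$$
Multiplying by $\sqrt d/c_0$, we get $\sqrt d\,(d/n)^{2m+1}\le O_P(1)(1+\Theta)$. Hence $\Theta\to\infty$ in probability.

*The algorithm.* A query at $x$ can be answered from $Gx$. Treat the output as one more query, orthonormalize the queries, and add dummy ones if necessary. This yields orthonormal vectors $q_1,\dots,q_{m+1}$ whose span contains the output. Each is determined by the earlier products $Gq_l$ and by independent randomness.

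Conditionally on the products revealed so far, the compression of $G$ to the orthogonal complement of the queried vectors is again a GOE matrix with the same entry variances. This follows by induction from orthogonal invariance. So $q_i\cdot Gq_i=O_P(d^{-1/2})$. Moreover, the component $v_i$ of $Gq_i$ orthogonal to $q_1,\dots,q_i$ is conditionally $\mathcal N(0,I/d)$ on that complement. In particular the Gram matrix of the $v_i$ is $I+O_P(d^{-1/2})$.

The matrix $N_{il}=q_i\cdot v_l$ is strictly lower triangular, so $N^{m+1}=0$. In an orthonormal basis extending the $q_i$,
$$G=\begin{pmatrix}G_0&E^T\\E&G'\end{pmatrix},\qquad G_0=N+N^T+O_P(d^{-1/2}),\qquad E^TE=I-N^TN+O_P(d^{-1/2}),$$
where $G'$ is an independent GOE block. By the Schur complement formula, the upper left block of $\sum_jt^jS_j(G)$ is
$$\Big((1+t^2)I-tG_0-t^2\sum_jt^jE^TS_j(G')E\Big)^{-1}.$$
Up to $O_P(d^{-1/2})$ in each coefficient, this series equals
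$$\big(I-t(N+N^T)+t^2N^TN\big)^{-1}=(I-tN)^{-1}(I-tN^T)^{-1},$$
which is a polynomial of degree at most $2m$. The coefficients of $t^{2m+1}$ and $t^{2m+2}$ are therefore $O_P(d^{-1/2})$. So $\Theta=O_P(1)$ at the output.

A slowly growing threshold on $\Theta$ now separates the two laws. Their total variation distance, averaged over $G$ with $\|G\|\le3$, tends to one. Hence it tends to one along some sequence of such matrices. ∎

When $d=n^{1-\delta}$, Theorems 2–4 place the number of evaluations needed to draw one sample, over the class (R), between $(1/\delta-3)/4$ and $e^{O(1/\delta)}$. When $d=n^{1-o(1)}$, no bounded number suffices. The optimal growth in $1/\delta$ remains open.
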